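# Sharp error bounds for the mixture model of tandem mass spectrum noise with application to peptide Bayes factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood-based peptide identification needs a model for the noise peaks that fall near a peptide's predicted fragments. McKennan, Sang and Shi treated the possible fragments as a Poisson process. They showed that the mass error of such a peak is approximately a mixture of a uniform error and a signal error, and that its chance of matching is approximately free of its intensity. For a realized fragment set with about $N$ fragments per matching window, their error for the density is $O_P(N^{-1/3})$ plus a smoothness term. We replace $N^{-1/3}$ by $N^{-1/2}$ and prove that no mixture can do better. Our upper and lower bounds match at every $N$ and background level, and for any number of pooled windows of comparable weight. We then extend the approximation from one peak to a whole spectrum, which gives an explicit error bound for Bayes factors. Lastly, we remove the Poisson assumption. For fragments generated by chemical formulas with generic atomic masses, the fluctuation term is $N^{-1}$ up to logarithms.

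**Keywords:** Bayes factor; Discrepancy; Mass spectrometry; Peptide-spectrum match; Poisson process

## 1 Introduction

In bottom-up proteomics, a peptide is identified by comparing the mass-to-charge ratios (m/z's) of its predicted fragments with the peaks of an observed spectrum. A matched peak is evidence for the peptide only to the extent that noise was unlikely to produce it. The noise model therefore enters the Bayes factor once for each match, and its errors multiply.

Earlier likelihoods took noise m/z's to be uniform [1, 2]. McKennan, Sang and Shi [3] found that this overstates the evidence in high mass accuracy data, where many noise peaks are themselves peptide fragments. Their main result, Theorem 4.1 of [3], assumes that the possible fragments form a Poisson process and draws two conclusions. The mass error of a matched noise peak is approximately a mixture of the uniform and signal distributions. The probability of a match is approximately a continuous function of m/z that does not involve intensity. We know of no later work that sharpens this theorem.

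Its quantitative versions leave several questions open. Let $N$ be the expected number of other fragments in a matching window. For the realized fragment set, the density is approximated when $N=0$, and with error $O_P(N^{-1/3})$ when $N$ is large. Intermediate $N$ is handled by averaging, either over fragment sets or over a restricted number of windows. There are no lower bounds. All statements concern one peak, although peaks that share an unknown fragment set are dependent. Finally, fragment masses are sums of a few atomic masses, and are not a Poisson sample.

In this work we make three contributions:

(a) We bound the error for an arbitrary fragment set, and find its exact order in the Poisson model at every $N$ (Theorem 3.1).

(b) We prove that the approximation holds jointly for all matched peaks, with a relative error in the Bayes factor that contains no $N^{-1/2}$ term (Theorem 4.1).

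(c) We prove the approximation for fragments generated by chemical formulas, at a rate that Poisson fragments cannot attain (Theorem 5.1).

Our tools are classical. The upper bound in (a) combines Koksma's inequality [4] with a Bernstein inequality for Poisson processes; see [5] for more general inequalities of this kind. The lower bound is an anti-concentration argument in the spirit of Littlewood, Offord and Erdős [6]. Part (b) uses the Mecke equation [7], and related calculations give exact likelihoods for normalized random measures in [8]. Part (c) is closest to work on lattice points in irrational simplices, begun by Hardy and Littlewood [9]. Spencer [10] obtained polylogarithmic errors for almost all simplices, and Borda [11] treats algebraic ones. We need a bound that is uniform over arbitrarily small random perturbations of given masses, a viewpoint taken from smoothed analysis [12]. Lattice point and generating function methods have previously been used to count molecular formulas [13, 14].

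Section 2 defines the model, Sections 3–5 present (a)–(c), and Section 6 discusses limitations. All theorems are proved in the Supplement.

## 2 Our statistical framework

### 2.1 A model for noise m/z's

Fix a spectrum and a matching tolerance of $\omega$ parts per million (ppm), and put $\eta=10^{-6}\omega\in(0,1/10]$. A fragment with m/z $x$ and log-intensity $y$ is recorded at $x(1+\eta R)$, where $R$ has density $k_y$. We require only that each $k_y$ vanish outside $[-1,1]$ and have total variation at most $V$ on the line. In particular, $k_y\le V/2$ and $V\ge1$. The truncated normal mixtures of [3] are a special case.

Let $\mathcal X$ be the finite set of possible fragment m/z's, $p>0$ a weight function, and $\pi_0\in[0,1)$. Let $B$ be a background density that is positive on the range under study. Given $\mathcal X$, a noise m/z has density

$$
D(u\mid y)=\pi_0B(u)+\frac{1-\pi_0}{W}\sum_{x\in\mathcal X}\frac{p(x)}{\eta x}\,k_y\!\left(\frac{u/x-1}{\eta}\right),\qquad W=\sum_{x\in\mathcal X}p(x).\tag{2.1}
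$$

A peak matches a predicted m/z $m$ if it lies in $F_m=[m(1-\eta),m(1+\eta)]$. With $\rho=(1+\eta)/(1-\eta)$, only fragments in $G_m=[m/\rho,m\rho]$ can produce such a peak.

We consider a nonempty set $\mathcal M\subseteq\mathcal X$ of predicted m/z's. The basic case is $\mathcal M=\{m\}$, and larger sets correspond to pooling windows.

**Assumption 1.** The intervals $G_m$, $m\in\mathcal M$, are disjoint. For some $\epsilon\in[\eta,1]$, both $g=B$ and $g=p$ satisfy

$$
e^{-\epsilon}g(m)\le g(x)\le e^{\epsilon}g(m),\qquad x\in G_m,\ m\in\mathcal M.\tag{2.2}
$$

**Assumption 2.** $\mathcal X=\mathcal X_0\cup\Pi$, where $\mathcal X_0$ is a fixed finite set and $\Pi$ is a Poisson process with integrable intensity $\Lambda$. The set $\mathcal M$ is fixed, and $\mathcal X_0\cap G_m=\{m\}$ for $m\in\mathcal M$. The function $g=\Lambda$ satisfies (2.2), and $p\le1$ wherever $\Lambda>0$.

**Remark 2.1.** Conditioning a Poisson process to contain $m$ amounts to adding $m$ to $\mathcal X_0$. These assumptions therefore cover the model of [3] for windows away from the ends of its Poisson range, and its isolated small fragments are the case $\Lambda=0$ on $G_m$. In that model $\log B$, $\log p$ and $\log\Lambda$ are $\alpha$-Hölder. Hence $\epsilon=O(|F_m|^\alpha)$, which is the smoothness term in [3].

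### 2.2 The approximation and its error

For $r\in[-1,1]$, define

$$
f(r\mid y)=\sum_{m\in\mathcal M}\eta m\,D\{m(1+\eta r)\mid y\},\qquad \lambda(y)=\int_{-1}^1f(r\mid y)\,dr,\qquad d(r\mid y)=\frac{f(r\mid y)}{\lambda(y)}.
$$

Thus $\lambda$ is the probability that a noise peak is matched, and $d$ is the density of its mass error, in units of $\omega$ ppm, given a match. For one window these are the two objects of Theorem 4.1 of [3].

Given any function $\Lambda\ge0$, let $\bar p=\max_{m\in\mathcal M}p(m)$ and

$$
N_m=2\eta m\Lambda(m),\qquad b_m=\frac{2\eta m\,\pi_0B(m)W}{(1-\pi_0)p(m)},\qquad q_m=\frac{p(m)}{\bar p}.
$$

Here $N_m$ is the nominal number of other fragments in $F_m$, and $b_m$ expresses the background as an equivalent number of fragments. Set

$$
Q=\sum_m q_m,\qquad N=\sum_m q_mN_m,\qquad b=\sum_m q_mb_m,\qquad T=Q+N+b.
$$

For one window, $T=1+N_m+b_m$. Our approximations are

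$$
d^*(r\mid y)=\frac{N+b}{T}\cdot\frac12+\frac QT\,k_y(r),\qquad \lambda^*=\frac{(1-\pi_0)\bar p\,T}{W}.\tag{2.3}
$$

They have the form proposed in [3]. For one window, the uniform component's weight has logit $\log(N_m+b_m)$, and $\lambda^*$ does not involve $y$. Both this logit and $\log\lambda^*$ are $\alpha$-Hölder in $m$ on any compact range where $\log B$, $\log p$ and $\log\Lambda$ are.

We measure the two errors together by

$$
\mathrm{Err}=\min\Big\{1,\ \sup_{r,y}|d(r\mid y)-d^*(r\mid y)|+\sup_y|\lambda(y)/\lambda^*-1|\Big\}.
$$

## 3 The exact order of the approximation error

Rescale each $G_m$ to $G_1=[1/\rho,\rho]$, and define

$$
\mu=\sum_{m\in\mathcal M}q_m\sum_{x\in(\mathcal X\cap G_m)\setminus\{m\}}\delta_{x/m},\qquad \Delta=\sup_{J}\Big|\mu(J)-\frac{N|J|}{2\eta}\Big|,
$$

where $J$ ranges over subintervals of $G_1$. The discrepancy $\Delta$ measures how unevenly the other fragments are spread.

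For the lower bounds we use two quantities that do not depend on a choice of mixture weight. If $k_y$ is even and nonincreasing on $[0,1]$, as it is in [3], let

$$
\mathrm{Gap}_d=\inf_{g\text{ even}}\int_{-1}^1|d(r\mid y)-g(r)|\,dr.
$$

If the distribution functions of $k_y$ and $k_{y'}$ are at supremum distance $\delta>0$, let

$$
\mathrm{Gap}_\lambda=|\lambda(y)-\lambda(y')|/\lambda^*.
$$

**Theorem 3.1.** *Suppose Assumption 1 holds. There is a constant $C$, depending only on $V$, such that the following are true.*

*(i) For every finite $\mathcal X$ and every $\Lambda\ge0$, $\ \mathrm{Err}\le C(\epsilon+\Delta/T)$.*

*(ii) Under Assumption 2, $\mathrm{Err}\le C(\epsilon+Z/T)$ for a random variable $Z\ge0$ with*

$$
\mathbb EZ\le12\min(N,\sqrt N),\qquad \Pr\big(Z>\sqrt{12Nt}+t/3\big)\le2e^{-t}\quad(t>0).
$$

*(iii) Under Assumption 2 with $N>0$, each of the two gaps satisfies*

$$
\mathbb E(T\,\mathrm{Gap})\ge c\min(N,\sqrt N),\qquad \Pr\big(T\,\mathrm{Gap}\le s\sqrt N\big)\le C'(s+N^{-1/2})\quad(s>0).
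$$

*The constants $c,C'>0$ depend only on $V$, on $\min_mq_m$ and, for $\mathrm{Gap}_\lambda$, on $\delta$.*

**Remark 3.1.** For one window, $|d^*-1/2|\le V/T$. Hence, as $N\to\infty$ and $\epsilon\to0$,

$$
\sup_{r,y}|d(r\mid y)-1/2|=O_P(\epsilon+N^{-1/2}),
$$

whereas Theorem S4.3 of [3] has $N^{-1/3}$. For $\lambda$ in one window, the rate $N^{-1/2}$ already appears in Theorem S4.4 of [3], but without a tail bound or a converse. The tail bound also controls $K$ windows simultaneously, upon replacing $t$ by $t+\log K$.

**Remark 3.2.** Every mixture of an even $k_y$ and the uniform density is even. Part (iii) therefore applies to all such mixtures, including those chosen after seeing $\mathcal X$, and it holds in the weaker $L^1$ norm. Likewise, any approximation of $\lambda$ that ignores intensity misses $\lambda(y)$ or $\lambda(y')$ by at least $\lambda^*\mathrm{Gap}_\lambda/2$. In this sense the fluctuation error has exact order $\min(N,\sqrt N)/T$.

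The term $\epsilon$ is needed as well. For one window with $N=0$, $b\ge1$ and $B\{m(1+\eta r)\}=B(m)(1+\epsilon r/5)$, we have $\mathrm{Gap}_d\ge\int\operatorname{sign}(r)d(r\mid y)\,dr\ge\epsilon/20$.

**Remark 3.3.** Let $E=\mathbb EW$. Since $\operatorname{Var}(W)\le E$, replacing $W$ by $E$ makes (2.3) nonrandom at a relative cost of $O_P(E^{-1/2})$. For $K$ windows with comparable weights and comparable counts $N_m$, the fluctuation term in (ii) is $O_P[\{K(1+N_m)\}^{-1/2}]$, with no restriction on $K$.

In comparison, for weights bounded below, Corollaries S4.1 and S4.3 of [3] require $K=O(E^\beta)$ with $\beta<1/4$. Their error is $K^{-1/2}+E^{-1/4+\beta}$, which is never of smaller order than $E^{-1/12}$. For $\lambda$, the pooled quantity is the same as ours. For $d$, they weight windows equally after conditioning on a peak in each, while we weight windows by their match probabilities.

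## 4 The error in Bayes factors

Consider a spectrum with m/z's $u_1<\dots<u_n$ and log-intensities $y_1,\dots,y_n$, and write $[n]=\{1,\dots,n\}$. A candidate peptide $P$ matches a nonempty set $S_P\subseteq[n]$ of peaks, with $u_i=m_i(1+\eta r_i)\in F_{m_i}$ for $i\in S_P$.

Noise peaks are independent given $\mathcal X$. When $\mathcal X$ is unknown, the joint density of a set $I$ of noise m/z's is therefore

$$
L(I)=\mathbb E\prod_{i\in I}D(u_i\mid y_i).
$$

The exact Bayes factor against the hypothesis that all peaks are noise, and the product approximation used in [3], are

$$
BF(P)=c_P\frac{L([n]\setminus S_P)}{L([n])},\qquad BF^*(P)=\frac{c_P}{\prod_{i\in S_P}D_i^*}.
$$

The common factor $c_P>0$ collects the terms that do not involve the noise m/z density. We take $D_i^*=\lambda^*d^*(r_i\mid y_i)/(\eta m_i)$, computed from (2.3) for $\mathcal M=\{m_i\}$ with $W$ replaced by $E=\mathbb EW$. Let $w_0=\sum_{x\in\mathcal X_0}p(x)$.

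**Theorem 4.1.** *Suppose Assumptions 1 and 2 hold for each $\mathcal M=\{m_i\}$, $i\in S_P$. Suppose also that $u_{i+1}>\rho u_i$ for all $i<n$, that $L([n])>0$, and that*

$$
(n+1)\log(E/w_0)\le E/8.\tag{4.1}
$$

*Then*

$$
\left|\log\frac{BF(P)}{BF^*(P)}\right|\le4|S_P|\Big(\epsilon+\frac nE\Big).
$$

*The order $|S_P|n/E$ cannot be reduced. If $\pi_0=0$, $p\equiv1$, $w_0\le E/2$, and each of the $n$ peaks lies in some $F_m$ with $\mathcal X_0\cap G_m=\{m\}$ and $\Lambda=0$ on $G_m$, then the left side is at least $|S_P|n/\{8(E+1)\}$.*

**Remark 4.1.** The bound does not involve $N_m$ or $V$. It holds when $N_m$ is near 1 and there is no background, a case in which Theorem 3.1(iii) shows that the realized density is far from every mixture with probability bounded away from zero. The separation condition asks for gaps of just over $2\omega$ ppm. For $\omega=20$, this agrees to within $0.001$ ppm with the 40 ppm threshold at which [3] merges peaks.

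**Remark 4.2.** Suppose the theorem applies to all candidates with a common $\mathcal X_0$, and let $\theta$ be the largest of their bounds. Any ratio of sums of Bayes factors is then correct to within a factor $e^{2\theta}$. This includes the score-ordering error rate $\sum_{P'\ne P}BF(P')/\sum_{P'}BF(P')$ of [3], however small that rate is.

## 5 Fragments generated by chemical formulas

We now drop Assumption 2. A formula in $\ell$ elements is a vector in $\mathbb N^\ell$, where $\mathbb N=\{0,1,\dots\}$. The formulas of one ion type consist of a terminal group plus any sum of residues. After dividing by the charge, the formulas of finitely many ion types and charge states form a set $\mathcal C\subset\mathbb Q_{\ge0}^\ell$ that is a finite union of sets

$$
v_0+\mathbb Nv_1+\dots+\mathbb Nv_j.\tag{5.1}
$$

We allow any such $\mathcal C$, provided that $v_1,\dots,v_j$ span $\mathbb Q^\ell$ for at least one of these sets. The amino acid residues do so with $\ell=5$.

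If $a$ is the vector of atomic masses and $x_0>0$ is the proton mass, the distinct fragment m/z's are

$$
\mathcal X_\infty=\{x_0+a\cdot v:v\in\mathcal C\}.
$$

To express that the masses are generic, let $a$ be uniform on any cube of side $\kappa\in(0,1]$ inside $[1,\bar a]^\ell$, where $\bar a$ is fixed. The whole fragment set then depends on only $\ell$ random numbers.

We study m/z's in $[M/2,M]$, and let $\mathcal X$ be any finite subset of $\mathcal X_\infty$ that contains $\mathcal X_\infty\cap(0,2M]$. The role of the intensity is played by a smoothing of the fragments at resolution $\kappa$. Fix a real Schwartz function $\phi$ whose Fourier transform takes values in $[0,1]$ and equals 1 on $[-1,1]$. Put

$$
\Lambda_0(u)=\sum_{x\in\mathcal X_\infty}e^{(u-x)/M}\,\frac1\kappa\,\phi\Big(\frac{u-x}{\kappa}\Big),\qquad \Lambda=\max(\Lambda_0,0).
$$

This $\Lambda$ is continuous and does not depend on $\eta$. Write $\mathrm{Err}_m$ and $T_m$ for the quantities of Section 2.2 with this $\Lambda$ and $\mathcal M=\{m\}$. Let $\mathcal X_M=\mathcal X\cap[M/2,M]$. The proof shows that $|\mathcal X_M|$ has order $M^\ell$, so the average number of fragments per window has order $\bar N=\eta M^\ell$.

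**Theorem 5.1.** *There are constants $C$ and $M_0$, depending only on $\mathcal C,\bar a,x_0,\phi$ and $V$, with the following property. For $M\ge M_0$ there is a random variable $\Xi\ge0$, not depending on $\eta$, $B$ or $p$, such that*

$$
\mathbb E\,\Xi\le C(\log M)^{\ell+1}.
$$

*Almost surely, whenever $B$ and $p$ satisfy (2.2) for all $m\in\mathcal X_M$ with some $\epsilon\in[\eta,1]$:*

*(i) Simultaneously for all $m\in\mathcal X_M$,*

$$
\mathrm{Err}_m\le C\left\{\epsilon+\frac{1+\Xi+(\eta m)^2\sup_{G_m}|\Lambda_0'|}{T_m}\right\}.
$$

*(ii) If $\eta M\le\kappa$, then*

$$
\frac1{|\mathcal X_M|}\sum_{m\in\mathcal X_M}\mathrm{Err}_m\le C\left\{\epsilon+\frac{\eta M}{\kappa}+\frac{1+\Xi}{\bar N}\right\}.
$$

**Remark 5.1.** No smoothness of the fragment density is assumed. The ratio $\eta M/\kappa$ of window width to resolution takes the place of the Hölder condition on $\Lambda$, and the fragments may cluster at scales coarser than $\kappa$.

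To compare with the Poisson model, take $\ell=5$, $\pi_0=0$, $p$ constant, $\kappa$ fixed and $\eta=M^{-4}$. The right side of (ii) then has mean $O(\bar N^{-1}\log^6\bar N)$. By Theorem 3.1(iii), Poisson windows with $\bar N$ expected fragments have error of order at least $\bar N^{-1/2}$.

**Remark 5.2.** The power of $T_m$ in (i) is the best possible for truncated normal errors. Suppose $B$ is continuous, and some $x\in\mathcal X\cap(m,\rho m)$ has $x/\rho\notin\mathcal X$. Then $x$ is the only fragment whose term in (2.1) jumps at the interior point $x(1-\eta)$ of $F_m$. If $\mathrm{Err}_m<1$, then $\lambda\le2\lambda^*$, so $d$ jumps there by at least $k_y(-1)/(2e\rho T_m)$. Since $d^*$ is continuous, $\mathrm{Err}_m$ is at least half of this.

## 6 Discussion

We have determined the accuracy of the noise approximation of [3] for Poisson fragments, and shown that it persists without the Poisson assumption. What it requires of a realized fragment set is small discrepancy within a window. When the set is unknown and is integrated out, the approximation is accurate for Bayes factors even in sparse windows.

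Two limitations remain. Theorem 4.1 integrates over fragments for a single spectrum, and does not describe learning a shared fragment set from many spectra. Theorem 5.1 concerns generic masses and has constants that we have not computed, so it does not certify an error for the physical atomic masses at a given tolerance. For those masses one can enumerate the fragments, compute $\Delta$, and apply Theorem 3.1(i).

## References

[1] Y. Wan, A. Yang and T. Chen. PepHMM: a hidden Markov model based scoring function for mass spectrometry database search. *Analytical Chemistry* 78 (2006), 432–437.

[2] Q. Li, J. K. Eng and M. Stephens. A likelihood-based scoring method for peptide identification using mass spectrometry. *Annals of Applied Statistics* 6 (2012), 1775–1794.

[3] C. McKennan, Z. Sang and Y. Shi. A novel framework to quantify uncertainty in peptide-tandem mass spectrum matches with application to nanobody peptide identification. arXiv:2110.07818 (2021).

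[4] L. Kuipers and H. Niederreiter. *Uniform Distribution of Sequences*. Wiley, 1974.

[5] P. Reynaud-Bouret. Adaptive estimation of the intensity of inhomogeneous Poisson processes via concentration inequalities. *Probability Theory and Related Fields* 126 (2003), 103–153.

[6] P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society* 51 (1945), 898–902.

[7] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[8] L. F. James, A. Lijoi and I. Prünster. Posterior analysis for normalized random measures with independent increments. *Scandinavian Journal of Statistics* 36 (2009), 76–97.

[9] G. H. Hardy and J. E. Littlewood. Some problems of Diophantine approximation: the lattice-points of a right-angled triangle. *Proceedings of the London Mathematical Society* (2) 20 (1922), 15–36.

[10] D. C. Spencer. The lattice points of tetrahedra. *Journal of Mathematics and Physics* 21 (1942), 189–197.

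[11] B. Borda. Lattice points in algebraic cross-polytopes and simplices. arXiv:1608.02417 (2016).

[12] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM* 51 (2004), 385–463.

[13] S. L. Hubler and G. Craciun. Counting chemical compositions using Ehrhart quasi-polynomials. *Journal of Mathematical Chemistry* 50 (2012).

[14] S. Li, B. Bohman and D. Jayatilaka. Enumerating possible molecular formulae in mass spectrometry using a generating function based method. *MATCH Communications in Mathematical and in Computer Chemistry* 88 (2022), 321–350.

[15] R. Ito. Every semilinear set is a finite union of disjoint linear sets. *Journal of Computer and System Sciences* 3 (1969), 221–231.

[16] S. Eilenberg and M. P. Schützenberger. Rational sets in commutative monoids. *Journal of Algebra* 13 (1969), 173–191.

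[17] V. V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.

---

# Supplementary material

In each section, $c$ and $C$ are positive constants that may change from line to line. They depend only on the quantities allowed in the statement being proved.

## S1 Proof of Theorem 3.1

For $z>0$, define

$$
h_{r,y}(z)=\frac1z\,k_y\!\left(\frac{(1+\eta r)/z-1}{\eta}\right).
$$

As a function of $r\in\mathbb R$, this is the density of the variable $R_z$ defined by $1+\eta R_z=z(1+\eta R)$, where $R\sim k_y$.

Put $\tilde f=Wf/\{(1-\pi_0)\bar p\}$ and $\tilde T(y)=\int_{-1}^1\tilde f(r\mid y)\,dr$. Then $d=\tilde f/\tilde T$ and $\lambda/\lambda^*=\tilde T/T$. By (2.1),

$$
\tilde f(r\mid y)=Qk_y(r)+\sum_m\frac{q_mb_m}{2}\frac{B\{m(1+\eta r)\}}{B(m)}+\sum_m\sum_{x\in(\mathcal X\cap G_m)\setminus\{m\}}\frac{p(x)}{\bar p}h_{r,y}(x/m).\tag{S1.1}
$$

**Lemma S1.1.** *For $|r|\le1$, $h_{r,y}$ vanishes outside $G_1$, and $\int h_{r,y}(z)\,dz=\eta c_y$ with $|\log c_y|\le2\eta$. Moreover,*

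$$
\Big|\int h_{r,y}\,d\mu-Nc_y/2\Big|\le2V\Delta.
$$

*Proof.* The support condition on $k_y$ forces $z\in[(1+\eta r)/(1+\eta),(1+\eta r)/(1-\eta)]\subseteq G_1$. The substitution $z=(1+\eta r)/(1+\eta s)$ gives $c_y=\int k_y(s)(1+\eta s)^{-1}ds$, which lies between $1/(1+\eta)$ and $1/(1-\eta)$.

The function $h_{r,y}$ is the product of $1/z$ and a monotone reparametrization of $k_y$. Its total variation is therefore at most $\rho V+(V/2)(\rho-1/\rho)\le2V$. Write $h_{r,y}=h_1-h_2$, where $h_1$ and $h_2$ are its positive and negative variations. These are nonnegative and nondecreasing, and $\sup h_1+\sup h_2\le2V$.

Let $\sigma(dz)=\mu(dz)-N\,dz/(2\eta)$ on $G_1$. The sets $G_1\cap\{h_i>t\}$ are intervals, so

$$
\Big|\int h_i\,d\sigma\Big|\le\int_0^{\sup h_i}|\sigma\{h_i>t\}|\,dt\le\Delta\sup h_i.
$$

Adding the two bounds completes the proof. ∎

*Proof of Theorem 3.1(i).* The second term of (S1.1) is within a factor $e^{\epsilon}$ of $b/2$. The third is within a factor $e^{\epsilon}$ of $\int h_{r,y}\,d\mu$. Lemma S1.1 and $\eta\le\epsilon\le1$ give

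$$
\sup_{r,y}|\tilde f-Td^*|\le\zeta:=C\{\epsilon(N+b)+\Delta\},\qquad \sup_y|\tilde T-T|\le2\zeta.
$$

If $\zeta>T/4$, then $\mathrm{Err}\le1<4\zeta/T$. Otherwise $\tilde T\ge T/2$. Since $d^*\le V/2$, we then have

$$
|d-d^*|=\frac{|(\tilde f-Td^*)+d^*(T-\tilde T)|}{\tilde T}\le\frac{2(1+V)\zeta}{T},\qquad \Big|\frac\lambda{\lambda^*}-1\Big|\le\frac{2\zeta}{T}.
$$

The result follows from $N+b\le T$. ∎

*Proof of Theorem 3.1(ii).* The length of $G_m$ is $4\eta m/(1-\eta^2)$. Hence (2.2) implies

$$
\int_{G_m}\Lambda\le6N_m,\qquad \sup_J\Big|\mathbb E\mu(J)-\frac{N|J|}{2\eta}\Big|\le C\epsilon N.\tag{S1.2}
$$

Let $U(z)=\mu([1/\rho,z])-\mathbb E\mu([1/\rho,z])$ and $Z=\sup_{z\in G_1}|U(z)|$. Then $\Delta\le2Z+C\epsilon N$, and (i) gives the bound on $\mathrm{Err}$.

Because the $G_m$ are disjoint, $U$ is a sum of independent compensated Poisson processes with jump sizes $q_m\le1$. It is a martingale, and $\mu(G_1)$ has mean and variance at most $6N$. Doob's inequality gives $\mathbb EZ\le2\sqrt{6N}$. Also $Z\le\mu(G_1)+\mathbb E\mu(G_1)$, so $\mathbb EZ\le12N$.

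For $0<\theta<3$,

$$
\log\mathbb Ee^{\pm\theta U(\rho)}\le6N(e^\theta-1-\theta)\le\frac{3N\theta^2}{1-\theta/3}.
$$

Applying Doob's maximal inequality to $e^{\pm\theta U}$ and optimizing over $\theta$ gives the stated Bernstein bound. ∎

*Proof of Theorem 3.1(iii).* For each gap we construct a statistic $Y$ and a nonrandom interval $J\subseteq G_1$ with $|J|\ge c\eta$. Writing $H=\bigcup_{m\in\mathcal M}mJ$, they will have two properties:

(a) $T\,\mathrm{Gap}\ge|Y|/20$ whenever $\mu(G_1)\le\max(1,7N)$.

(b) Adding any point of $H$ to $\Pi$ increases $Y$ by at least a constant $c_1>0$.

*Construction for $\mathrm{Gap}_d$.* Let $Y=\int_{-1}^1\operatorname{sign}(r)\tilde f(r\mid y)\,dr$. Even functions integrate to zero against the sign function, so $\mathrm{Gap}_d\ge|Y|/\tilde T$. By (S1.1), $\tilde T\le Q+eb+e\mu(G_1)$. Since $Q\ge1$, this is at most $20T$ on the event in (a). This proves (a).

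Each $b_m$ is a nonrandom multiple of $W$, and $k_y$ is even. So, for a nonrandom $\gamma$,

$$
Y=\gamma W+\sum_m\sum_{x\in\Pi\cap G_m}\frac{p(x)}{\bar p}g(x/m),\qquad g(z)=\Pr(0<R_z\le1)-\Pr(-1\le R_z<0).
$$

The shape of $k_y$ implies $\Pr(0<R<t)=\Pr(-t<R<0)\ge t/2$ for $0\le t\le1$. For $s\in[1/4,1/2]$, therefore,

$$
g\Big(\frac1{1-\eta s}\Big)=\Pr(-s<R\le1-s-\eta s)-\Pr(R<-s)\ge\frac{1-\eta s}2-\frac{1-s}2\ge\frac1{10},
$$

$$
-g\Big(\frac1{1+\eta s}\Big)=\Pr(-1+s-\eta s\le R<s)-\Pr(R>s)\ge\frac{1+\eta s}2-\frac{1-s}2\ge\frac1{10}.
$$

If $\gamma\ge0$, take $J=\{1/(1-\eta s):1/4\le s\le1/2\}$. Otherwise take $J=\{1/(1+\eta s):1/4\le s\le1/2\}$ and replace $Y$ by $-Y$. In both cases $|J|\ge\eta/5$, and (b) holds with $c_1=\min_mq_m/(10e)$.

*Construction for $\mathrm{Gap}_\lambda$.* Let $Y=\tilde T(y)-\tilde T(y')$, so that $T\,\mathrm{Gap}_\lambda=|Y|$. The first two terms of (S1.1) cancel in $Y$.

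For $z=(1+\eta)/(1+\eta t)$ with $|t|\le1$, the event $|R_z|\le1$ is the event $R\le t$. A point at $x=mz$ thus adds $\{p(x)/\bar p\}\Psi(t)$ to $Y$, where $\Psi(t)=\int_{-1}^t(k_y-k_{y'})$.

The function $\Psi$ is $(V/2)$-Lipschitz, vanishes at $\pm1$, and has $\sup|\Psi|=\delta$. Hence it has constant sign and modulus at least $\delta/2$ on a subinterval of $[-1,1]$ of length $2\delta/V$. The corresponding values of $z$ form an interval $J$ of length at least $\eta\delta/V$. After changing the sign of $Y$ if necessary, (b) holds with $c_1=\delta\min_mq_m/(2e)$.

*Anti-concentration.* The count $n_H=|\Pi\cap H|$ is Poisson with mean $\xi\ge cN$, by (2.2). Realize $\Pi\cap H$ as the first $n_H$ terms of an i.i.d. sequence in $H$ that is independent of $n_H$. Condition on this sequence and on $\Pi\setminus H$.

By (b), $Y$ is then a function of $n_H$ whose successive values increase by at least $c_1$. A Poisson distribution with mean $\xi$ has no atom larger than $\xi^{-1/2}$. It follows that

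$$
\Pr(|Y|\le w)\le(1+2w/c_1)\,\xi^{-1/2}\qquad(w>0).
$$

By Chebyshev's inequality, $\Pr\{\mu(G_1)>7N\}\le6/N$. Taking $w=20s\sqrt N$ and using (a) proves the probability bound for $N\ge1$. For $N<1$ that bound is trivial once $C'\ge1$. The choice $s=1/(4C')$ then gives the expectation bound for $N\ge N_0:=16C'^2$.

Finally, let $N<N_0$. Under the same conditioning, at least one of the values $n_H=0,1$ gives $|Y|\ge c_1/2$. Consider the event that $n_H$ takes such a value and that $\Pi$ has no point in $(\bigcup_mG_m)\setminus H$. By (S1.2), its probability is at least

$$
\exp(-6N/\min_mq_m)\min(1,\xi)\ge cN.
$$

On this event $\mu(G_1)\le1$, so (a) gives $T\,\mathrm{Gap}\ge c_1/40$. Hence $\mathbb E(T\,\mathrm{Gap})\ge cN$. ∎

## S2 Proof of Theorem 4.1

We use the multivariate Mecke equation [7, Chapter 4]. For nonnegative measurable $g$, it states that

$$
\mathbb E\sum_{x_1,\dots,x_j\in\Pi\text{ distinct}}g(x_1,\dots,x_j,\Pi)=\int\mathbb E\,g(x_1,\dots,x_j,\Pi\cup\{x_1,\dots,x_j\})\prod_{i=1}^j\Lambda(x_i)\,dx_i.
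$$

Separated peaks cannot come from the same fragment, so they are dependent only through the normalizer $W$. We first control its negative moments $\psi_s(t)=\mathbb E(W+t)^{-s}$.

**Lemma S2.1.** *Suppose (4.1) holds. For integers $0\le s\le n-1$ and reals $0\le t\le s$ and $0\le\tau\le1$,*

$$
e^{-4n/E}\le\frac{E\,\psi_{s+1}(t+\tau)}{\psi_s(t)}\le e^{3n/E}.
$$

*Proof.* Since $p\le1$ where $\Lambda>0$, we have $\mathbb Ee^{-\theta(W-E)}\le e^{\theta^2E/2}$ for $\theta\ge0$. Hence $\Pr(W\le E/2)\le e^{-E/8}$.

Jensen's inequality gives $\psi_j(t)\ge(E+t)^{-j}$. We also have $W\ge w_0$ and $(E+t)/(w_0+t)\le E/w_0$. Thus, for $0\le j\le n$ and all $t\ge0$,

$$
\psi_{j+1}(t)\le\frac2E\psi_j(t)+\frac{e^{-E/8}}{(w_0+t)^{j+1}}\le\frac{2+e^{-E/8}(E/w_0)^{j+1}}{E}\,\psi_j(t)\le\frac3E\psi_j(t).
$$

Because $\psi_j'=-j\psi_{j+1}$, it follows that

$$
e^{-3n/E}\psi_j(t)\le\psi_j(t+\tau)\le\psi_j(t),\qquad0\le j\le n.\tag{S2.1}
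$$

Apply the Mecke equation to $(W+t)^{-s}=\{w_0+t+\sum_{x\in\Pi}p(x)\}(W+t)^{-s-1}$. This yields

$$
\psi_s(t)=(w_0+t)\psi_{s+1}(t)+\int p(x)\,\psi_{s+1}\{t+p(x)\}\,\Lambda(x)\,dx.\tag{S2.2}
$$

By (S2.1), the right side is at least $Ee^{-3n/E}\psi_{s+1}(t+\tau)$, which proves the upper bound.

For the lower bound, two decreasing functions of $W$ are nonnegatively correlated. Therefore

$$
\psi_{s+1}(t+\tau)\ge\psi_s(t+\tau)\psi_1(t+\tau)\ge\frac{e^{-3n/E}\psi_s(t)}{E+n}\ge\frac{e^{-4n/E}\psi_s(t)}E.\qquad∎
$$

*Proof of Theorem 4.1.* Write $D(u_i\mid y_i)=\beta_i+A_i/W$, where

$$
\beta_i=\pi_0B(u_i),\qquad A_i=\sum_{x\in\mathcal X}g_i(x),\qquad g_i(x)=(1-\pi_0)\frac{p(x)}{\eta x}k_{y_i}\!\left(\frac{u_i/x-1}\eta\right).
$$

The function $g_i$ is supported in $[u_i/(1+\eta),u_i/(1-\eta)]$. These intervals are disjoint because $u_{i+1}>\rho u_i$.

Let $\bar A_i=\mathbb EA_i$. Define independent variables $\tau_i\in[0,1]$ as follows. With probability $\sum_{x\in\mathcal X_0}g_i(x)/\bar A_i$, set $\tau_i=0$. Otherwise set $\tau_i=p(x)$, where $x$ has density proportional to $g_i\Lambda$. If $\bar A_i=0$, set $\tau_i=0$. Write $\tau_S=\sum_{i\in S}\tau_i$.

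Expand $\prod_{i\in S}A_i$ as a sum over choices of fragments. The supports are disjoint, so only distinct fragments contribute. The Mecke equation gives

$$
\mathbb E\Big(W^{-|S|}\prod_{i\in S}A_i\Big)=\Big(\prod_{i\in S}\bar A_i\Big)\,\mathbb E\,\psi_{|S|}(\tau_S).
$$

Fix $I\subset[n]$ and $j\in[n]\setminus I$. For $S\subseteq I$, put $\alpha_S=\prod_{i\in I\setminus S}\beta_i\prod_{i\in S}\bar A_i\ge0$. Then

$$
L(I)=\sum_{S\subseteq I}\alpha_S\,\mathbb E\psi_{|S|}(\tau_S),\qquad L(I\cup\{j\})=\beta_jL(I)+\bar A_j\sum_{S\subseteq I}\alpha_S\,\mathbb E\psi_{|S|+1}(\tau_S+\tau_j).
$$

Apply Lemma S2.1 to each term. With $\bar D_j=\beta_j+\bar A_j/E$, we obtain

$$
e^{-4n/E}\bar D_jL(I)\le L(I\cup\{j\})\le e^{4n/E}\bar D_jL(I).\tag{S2.3}
$$

In particular, $L([n])>0$ forces every $\bar D_j$ and every $L(I)$ to be positive.

For $j\in S_P$, write $(m,r,y)=(m_j,r_j,y_j)$. Then

$$
\eta m\bar D_j=\eta m\pi_0B(u_j)+\frac{1-\pi_0}E\Big\{p(m)k_y(r)+\int p(x)h_{r,y}(x/m)\Lambda(x)\,dx\Big\},
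$$

$$
\eta mD_j^*=\eta m\pi_0B(m)+\frac{1-\pi_0}E\big\{p(m)k_y(r)+\eta m\,p(m)\Lambda(m)\big\}.
$$

By (2.2) and Lemma S1.1, corresponding terms agree to within a factor $e^{4\epsilon}$. All terms are nonnegative, so $|\log(\bar D_j/D_j^*)|\le4\epsilon$. Starting from $I=[n]\setminus S_P$, add the elements of $S_P$ one at a time and use (S2.3). This proves the upper bound.

In the example in the theorem, each $A_i$ is nonrandom. Thus $L(I)=\psi_{|I|}(0)\prod_{i\in I}A_i$ and $D_i^*=A_i/E$, so

$$
\frac{BF(P)}{BF^*(P)}=\prod_{s=n-|S_P|}^{n-1}\frac{\psi_s(0)}{E\psi_{s+1}(0)}.
$$

The peaks come from distinct points of $\mathcal X_0$, so $n\le w_0$ and $z_s:=(s+1)/(E+1)\le1$. For $t\in[0,1]$, the correlation inequality above gives $\psi_{s+2}(t)\ge\psi_{s+1}(t)/(E+1)$. Hence $\psi_{s+1}(1)\le e^{-z_s}\psi_{s+1}(0)$. By (S2.2) and $w_0\le E/2$,

$$
\frac{\psi_s(0)}{E\psi_{s+1}(0)}\le\frac{1+e^{-z_s}}2\le e^{-z_s/4}.
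$$

The lower bound follows because $\sum_sz_s\ge|S_P|n/\{2(E+1)\}$. ∎

## S3 Proof of Theorem 5.1

We use two published results.

* **Disjoint decomposition** [15, 16]. A finite union of subsets of $\mathbb N^\ell$ of the form (5.1) is a finite disjoint union of such sets, in each of which $v_1,\dots,v_j$ are linearly independent. By clearing denominators, this applies to $\mathcal C$.
* **Esseen's inequality** [17, Chapter V]. Let $H_1$ be bounded and nondecreasing, and let $H_2$ be differentiable and of bounded variation, with the same limits at $\pm\infty$. Write $\hat H_1,\hat H_2$ for their Fourier–Stieltjes transforms. For an absolute constant $C$ and all $\tau>0$,

$$
\sup|H_1-H_2|\le C\int_{-\tau}^{\tau}\frac{|\hat H_1(t)-\hat H_2(t)|}{|t|}\,dt+\frac{C\sup|H_2'|}{\tau}.
$$

Take $M\ge2$. Since $\mathcal C$ is countable, $v\mapsto a\cdot v$ is almost surely injective on $\mathcal C$, and we work on this event. Define

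$$
\nu=\sum_{x\in\mathcal X_\infty}e^{-x/M}\delta_x,\qquad \hat\nu(t)=\int e^{itx}\nu(dx),\qquad \Xi=\sup_{J\subseteq[0,2M]}\Big||\mathcal X\cap J|-\int_J\Lambda_0\Big|,
$$

where $J$ ranges over intervals.

**Lemma S3.1.** *We have $\nu(\mathbb R)\le CM^\ell$, and $\mathbb E|\hat\nu(t)|\le C(\log M)^\ell$ for $|t|\ge1/\kappa$.*

*Proof.* Consider one piece of the disjoint decomposition of $\mathcal C$, with independent vectors $v_1,\dots,v_j$, so that $j\le\ell$. Put $\xi_l=a\cdot v_l$, and note that $\xi_l\ge c$. By summing geometric series, the contribution of this piece to $\hat\nu(t)$ has modulus at most

$$
\prod_{l=1}^j\big|1-e^{-\xi_l/M}e^{it\xi_l}\big|^{-1}.
$$

For $0<\sigma<1$, we have $|1-\sigma e^{i\theta}|\ge\max\{1-\sigma,|1-e^{i\theta}|/2\}$. The product is therefore at most $C\prod_lw(t\xi_l)$, where

$$
w(\theta)=\big(M^{-1}+|1-e^{i\theta}|\big)^{-1}.
$$

Taking $t=0$ and summing over the pieces proves the first claim.

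By linear independence, $(\xi_1,\dots,\xi_j)$ has a density bounded by $C\kappa^{-j}$ and supported in a product of intervals $J_l$ of length $C\kappa$. The function $w$ is periodic, and its integral over a period is at most $C\log M$. For $|t|\ge1/\kappa$, therefore,

$$
\frac1\kappa\int_{J_l}w(t\xi)\,d\xi\le\frac{C(1+\kappa|t|)\log M}{\kappa|t|}\le C\log M.
$$

Multiplying over $l$ and summing over the pieces proves the second claim. ∎

**Lemma S3.2.** $\mathbb E\,\Xi\le C(\log M)^{\ell+1}$.

*Proof.* Let $\phi_\kappa(u)=\kappa^{-1}\phi(u/\kappa)$, $H_1(u)=\nu((-\infty,u])$ and $H_2(u)=\int_{-\infty}^u\nu*\phi_\kappa$. The last two functions have the same limits at $\pm\infty$, because $\int\phi=1$. Lemma S3.1 gives $\sup|H_2'|\le CM^\ell/\kappa$.

The difference of their transforms is $\hat\nu(t)\{1-\hat\phi(\kappa t)\}$. It vanishes for $|t|\le1/\kappa$ and has modulus at most $|\hat\nu(t)|$ elsewhere. Esseen's inequality with $\tau=M^\ell/\kappa$ and Lemma S3.1 give

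$$
\mathbb E\sup|H_1-H_2|\le C(\log M)^\ell\int_{1/\kappa}^{M^\ell/\kappa}\frac{dt}t+C\le C(\log M)^{\ell+1}.
$$

For an interval $J\subseteq[0,2M]$,

$$
|\mathcal X\cap J|-\int_J\Lambda_0=\int_Je^{u/M}\,d(H_1-H_2)(u).
$$

By integration by parts, this has modulus at most $2e^2\sup|H_1-H_2|$. ∎

*Proof of Theorem 5.1.* Lemma S3.2 gives the bound on $\mathbb E\,\Xi$.

For $m\in\mathcal X_M$ we have $G_m\subset[0,2M]$. On any subinterval of $G_m$, replacing $\Lambda_0$ by the constant $\Lambda_0(m)$ changes its integral by at most $|G_m|^2\sup_{G_m}|\Lambda_0'|$. If this constant is negative, replacing it by zero only moves the integral closer to a count. Removing the point $m$ changes a count by at most one. The discrepancy $\Delta_m$ for $\mathcal M=\{m\}$ therefore satisfies

$$
\Delta_m\le1+\Xi+C(\eta m)^2\sup_{G_m}|\Lambda_0'|.\tag{S3.1}
$$

Theorem 3.1(i) now proves (i).

For (ii), let $n_m=|\mathcal X\cap G_m|$. The definition of $\Delta_m$ gives $n_m\le1+\Delta_m+3N_m\le3(T_m+\Delta_m)$. Since $\mathrm{Err}_m\le1$, Theorem 3.1(i) implies

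$$
\mathrm{Err}_m\le C\epsilon+C\min(1,\Delta_m/T_m)\le C\epsilon+C\Delta_m/n_m.\tag{S3.2}
$$

Partition $[M/2,M]$ into $\lceil1/\eta\rceil$ cells of equal length, with centers $z_j$. The common length lies between $\eta M/4$ and $\eta M/2$. Each $G_m$ contains the cell of $m$, so the sum of $1/n_m$ over the fragments of any one cell is at most 1.

Now suppose $\eta M\le\kappa$. If $m$ is in cell $j$ and $u\in G_m$, then $|u-z_j|\le3\kappa$. Differentiating $\Lambda_0$, and using $1/M\le1/\kappa$ and the decay of $\phi$ and $\phi'$, we get

$$
\sup_{G_m}|\Lambda_0'|\le\frac C{\kappa^2}\int\Big(1+\frac{|z_j-x|}\kappa\Big)^{-2}\nu(dx).
$$

For every $x$, the spacing of the centers gives $\sum_j(1+|z_j-x|/\kappa)^{-2}\le C\kappa/(\eta M)$. Summing (S3.1) cell by cell and using Lemma S3.1 yields

$$
\sum_{m\in\mathcal X_M}\frac{\Delta_m}{n_m}\le\frac{C(1+\Xi)}\eta+C\,\frac{\eta M}\kappa\,M^\ell.\tag{S3.3}
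$$

It remains to count $\mathcal X_M$. Lemma S3.1 gives $|\mathcal X_M|\le e\,\nu(\mathbb R)\le CM^\ell$. For the lower bound, $\mathcal C$ contains a set $v_0+\mathbb Nv_1+\dots+\mathbb Nv_\ell$ with $v_1,\dots,v_\ell$ linearly independent. Take $M_0$ large enough that $x_0+a\cdot v_0\le M/4$, and that for each $l$ there are at least $cM$ integers $j_l$ with

$$
j_l\,a\cdot v_l\in[M/(2\ell),\,3M/(4\ell)].
$$

Distinct choices of $(j_1,\dots,j_\ell)$ give distinct points of $\mathcal X_M$, so $|\mathcal X_M|\ge cM^\ell$. Summing (S3.2), applying (S3.3), and dividing by $|\mathcal X_M|$ proves (ii). ∎
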